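# A short proof of effective uniform bounds on the Krasnoselski-Mann iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Kohlenbach's quantitative version of the Borwein-Reich-Shafrir theorem. Let $f$ be a nonexpansive selfmapping of a convex subset $C$ of a normed space, and let $(x_n)$ be its Krasnoselski-Mann iteration with scalars $\lambda_k\in[0,1]$. We show that
$$\|x_n-f(x_n)\|\le\|x^*-f(x^*)\|+\frac{2\|x_0-x^*\|}{\sqrt{\pi\sum_{k<n}\lambda_k(1-\lambda_k)}}$$
for every $x^*\in C$, whenever the sum is positive. The proof compares distances along the iteration with the values of an alternating bilinear form on polynomials. The inequality implies Kohlenbach's theorem with its original explicit bound. For bounded $C$ the same argument gives the estimate of Cominetti, Soto and Vaisman with its optimal constant.

## 1 General introduction

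This paper is about the rate at which averaging a nonexpansive mapping produces points of almost minimal displacement. Throughout, $C$ is a non-empty convex subset of a normed space, and $f:C\to C$ satisfies $\|f(u)-f(v)\|\le\|u-v\|$ for all $u,v\in C$. Given $x\in C$ and scalars $\lambda_k\in[0,1]$, the Krasnoselski-Mann iteration is
$$x_0:=x,\qquad x_{n+1}:=(1-\lambda_n)x_n+\lambda_nf(x_n).$$
We write
$$s_n:=\sum_{k<n}\lambda_k,\qquad \tau_n:=\sum_{k<n}\lambda_k(1-\lambda_k),\qquad r_C(f):=\inf_{y\in C}\|y-f(y)\|.$$

Suppose that $s_n\to\infty$ and that the $\lambda_k$ are bounded away from 1. The main theorem of Kohlenbach [12, theorem 4.5] gives, for any $x^*\in C$ and $\varepsilon>0$, an explicit index from which on
$$\|x_n-f(x_n)\|<\|x^*-f(x^*)\|+\varepsilon.$$
The set $C$ may be unbounded and $f$ need not have a fixed point. We restate this theorem in full as corollary 3.2 and deduce it from a stronger inequality. No result from the literature on fixed points is used in the proof.

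## 2 Earlier work on the iteration of nonexpansive mappings

There are two lines of work to compare with.

1) Assume $s_n\to\infty$ and $\limsup\lambda_k<1$. Ishikawa [10] proved that $\|x_n-f(x_n)\|\to0$ for bounded $C$, and Goebel and Kirk [9] showed that the convergence is uniform in $x$ and $f$. Borwein, Reich and Shafrir [3] proved that for arbitrary $C$ the limit is $r_C(f)$. Their argument rests on an inequality from [9]. Kohlenbach [12] obtained his bound, which involves a factor exponential in $1/\varepsilon$, by a logical analysis of that argument. Kohlenbach and Leuştean [13] carried the method over to hyperbolic spaces.

2) For $C$ of finite diameter $d(C)$, Baillon and Bruck [1],[2] studied recursive majorants for all the distances $\|x_m-x_n\|$. For constant scalars they proved, with computer assistance, that
$$(*)\qquad \|x_n-f(x_n)\|\le \frac{d(C)}{\sqrt{\pi\tau_n}}.$$
Bruck [6] gave a simpler proof of the rate $O(1/\sqrt n)$ for $\lambda_k=\frac12$. Cominetti, Soto and Vaisman [7] established $(*)$ for arbitrary scalars by interpreting the majorants through a random walk. They also treated unbounded $C$ when $f$ has a fixed point. Bravo and Cominetti [4] showed that the constant $1/\sqrt\pi$ is optimal, and Foglia and Colao [8] transferred the proof in [7] to CAT(0) spaces.

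From the second line we take the idea of estimating distances for all pairs of indices. The polynomials used below are the iterates of the right shift, which serves as an example in [7, section 2.4]. Our final scalar estimate is a special case of a concentration bound of Kanter [11], and we prove it from the Fourier formula used by Mattner and Roos [15, formula (32)].

Our contribution is to write down the majorants directly, as values of an alternating form. This can be seen as an algebraic version of the classical reflection principle. It leaves no recursion to solve, and a linear term in the form takes care of unbounded sets without fixed points.

## 3 Uniform bounds on the iteration in arbitrary normed spaces

**Preliminaries:**

We run the same iteration on real polynomials in $z$, with multiplication by $z$ in place of $f$:
$$p_0:=1,\qquad p_{n+1}:=(1-\lambda_n)p_n+\lambda_nzp_n.$$
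Thus $p_n=\prod_{k<n}(1-\lambda_k+\lambda_kz)$, so that $p_n(1)=1$ and $p_n'(1)=s_n$.

**Derivation of the bound:**

Fix $x^*\in C$ and put $\gamma:=\|x^*-f(x^*)\|$ and $D:=2\|x-x^*\|$. Since $\|f(x_n)-x^*\|\le\|x_n-x^*\|+\gamma$, we have $\|x_{n+1}-x^*\|\le\|x_n-x^*\|+\lambda_n\gamma$. Hence for all $n$
$$(1)\qquad \|x_0-f(x_n)\|\le\|x_0-x^*\|+\|x_n-x^*\|+\gamma\le D+\gamma(1+s_n).$$

Define a bilinear form on polynomials by
$$(2)\qquad [z^j,z^k]:=\gamma\,(k-j)+D\operatorname{sgn}(k-j),$$
where $\operatorname{sgn}0=0$. The right-hand side is an odd function of $k-j$. Therefore
$$[p,p]=0\qquad\text{and}\qquad[zp,zq]=[p,q]$$
for all polynomials $p,q$. Moreover $[1,zp_n]=(D+\gamma)p_n(1)+\gamma p_n'(1)$, which is the right-hand side of (1).

**Claim:** For all $0\le m\le n$,
$$\text{(a)}\quad\|x_m-x_n\|\le[p_m,p_n],\qquad\qquad\text{(b)}\quad\|x_m-f(x_n)\|\le[p_m,zp_n].$$

**Proof of Claim:** For $m=n$, (a) reads $0\le0$. For $m=0$, (b) is (1). Suppose that (a) and (b) hold for a pair $(m,n)$. Then $\|f(x_m)-f(x_n)\|\le[p_m,p_n]=[zp_m,zp_n]$, and convexity of the norm gives
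$$\begin{aligned}
\|x_m-x_{n+1}\|&\le(1-\lambda_n)[p_m,p_n]+\lambda_n[p_m,zp_n]=[p_m,p_{n+1}],\\
\|x_{m+1}-f(x_n)\|&\le(1-\lambda_m)[p_m,zp_n]+\lambda_m[zp_m,zp_n]=[p_{m+1},zp_n].
\end{aligned}$$
So (a) for $m<n$ follows from the claim for $(m,n-1)$, and (b) for $m>0$ follows from the claim for $(m-1,n)$. Induction on $m+n$ completes the proof. $\Box$

Now take $m=n$ in (b) and write $p_n=\sum_jc_jz^j$. The difference $[z^j,z^{k+1}]-[z^j,z^k]$ equals $\gamma+D$ if $j\in\{k,k+1\}$, and equals $\gamma$ otherwise. Since $\sum_jc_j=1$, we obtain
$$(3)\qquad \|x_n-f(x_n)\|\le[p_n,zp_n]-[p_n,p_n]=\gamma+DP_n,\qquad P_n:=\sum_j(c_j^2+c_jc_{j+1}).$$

To estimate $P_n$, put $u:=2\sin(t/2)$ for $|t|\le\pi$. Then $1+\cos t=2\cos^2(t/2)\le2\,du/dt$, and
$$|p_n(e^{it})|^2=\prod_{k<n}\bigl(1-\lambda_k(1-\lambda_k)u^2\bigr)\le e^{-\tau_nu^2}.$$
Integrating $|p_n(e^{it})|^2=\sum_{j,k}c_jc_ke^{i(j-k)t}$ term by term against $1+\cos t$, we find for $\tau_n>0$
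$$(4)\qquad P_n=\frac1{2\pi}\int_{-\pi}^{\pi}|p_n(e^{it})|^2(1+\cos t)\,dt\le\frac1\pi\int_{-\infty}^{\infty}e^{-\tau_nu^2}du=\frac1{\sqrt{\pi\tau_n}}.$$

Inequalities (3) and (4) prove

**Theorem 3.1** *Let $C$ be a convex subset of a normed space, $f:C\to C$ nonexpansive and $(\lambda_k)$ a sequence in $[0,1]$. Let $(x_n)$ be the Krasnoselski-Mann iteration starting from $x\in C$. Then for every $x^*\in C$ and every $n$ with $\tau_n>0$,*
$$\|x_n-f(x_n)\|\le\|x^*-f(x^*)\|+\frac{2\|x-x^*\|}{\sqrt{\pi\tau_n}}.$$

To recover Kohlenbach's theorem we only have to check that $\tau_n$ is large enough at his index.

**Corollary 3.2 ([12, theorem 4.5])** *In the setting of theorem 3.1, let $K\ge1$ be an integer with $\lambda_k\le1-\frac1K$ for all $k$, and let $\alpha:\mathbb N\times\mathbb N\to\mathbb N$ satisfy*
$$\forall i,l\in\mathbb N\ \Bigl(l\le\sum_{k=i}^{i+\alpha(i,l)-1}\lambda_k\Bigr).$$
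*Let $x^*\in C$, $\varepsilon>0$, $b\ge\|x-f(x)\|$, and let $M\ge(1+2\|x-x^*\|)/\varepsilon$ be an integer. Then*
$$\forall n\ge h\ \bigl(\|x_n-f(x_n)\|<\|x^*-f(x^*)\|+\varepsilon\bigr),$$
*where*
$$\begin{aligned}
&h:=\widehat\alpha\bigl(\max\{0,\lceil2b\,e^{K(M+1)}\rceil-1\},M\bigr),\\
&\widehat\alpha(0,M):=\alpha(0,M),\qquad\widehat\alpha(j+1,M):=\widehat\alpha(j,M)+\alpha(\widehat\alpha(j,M),M).
\end{aligned}$$

**Proof:** Applying (3) with $x$ in place of $x^*$ gives $\|x_n-f(x_n)\|\le b$ for all $n$. So we may assume $b\ge\varepsilon$, and then $bM\ge1$. By the hypothesis on $\alpha$ we have $s_{\widehat\alpha(j,M)}\ge(j+1)M$ for all $j$. Since $2e^t\ge t^2$ for $t\ge0$, every $n\ge h$ satisfies
$$(5)\qquad\tau_n\ge\frac{s_n}K\ge\frac{2bM\,e^{K(M+1)}}K\ge KM^2.$$
The last term in theorem 3.1 is therefore at most $2\|x-x^*\|/M<\varepsilon$. $\Box$

In [12] the function $\alpha$ is also required to be monotone in its first argument. We did not need this. Theorem 3.1 also gives a simpler index.

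**Corollary 3.3** *In the setting of theorem 3.1 the following holds.*

1) *If $\tau_n\to\infty$, then $\|x_n-f(x_n)\|\to r_C(f)$.*

2) *Let $K\ge1$ with $\lambda_k\le1-\frac1K$ for all $k$, and let $\beta:\mathbb N\to\mathbb N$ satisfy $l\le\sum_{k=0}^{\beta(l)}\lambda_k$ for all $l$. If $x^*\in C$, $d,\varepsilon>0$ and $2\|x-x^*\|\le d$, then*
$$\forall n>\beta\bigl(\lceil Kd^2/\varepsilon^2\rceil\bigr)\ \bigl(\|x_n-f(x_n)\|<\|x^*-f(x^*)\|+\varepsilon\bigr).$$

**Proof:** 1) Let $n\to\infty$ in theorem 3.1 and take the infimum over $x^*$. The lower bound $\|x_n-f(x_n)\|\ge r_C(f)$ holds by definition.

2) For these $n$ we have $\tau_n\ge s_n/K\ge d^2/\varepsilon^2$, so the last term in theorem 3.1 is at most $\varepsilon/\sqrt\pi$. $\Box$

Part 1) contains the Borwein-Reich-Shafrir theorem, since $s_n\to\infty$ and $\limsup\lambda_k<1$ imply $\tau_n\to\infty$.

**Corollary 3.4 ([7, theorem 1])** *In the setting of theorem 3.1, if $d(C)\le d<\infty$ and $\tau_n>0$, then $\|x_n-f(x_n)\|\le d/\sqrt{\pi\tau_n}$.*

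**Proof:** The only property of $\gamma$ and $D$ used to derive (3) was $\|x_0-f(x_n)\|\le D+\gamma(1+s_n)$ for all $n$. Here it holds with $\gamma:=0$ and $D:=d$. $\Box$

**Remark 3.5** The uniform bounds for bounded $C$ in [12, section 4] follow as well. Take $b:=d\ge d(C)$ and $M\ge(1+2d)/\varepsilon$ in the definition of $h$. Then $\|x_n-f(x_n)\|<\varepsilon$ for $n\ge h$. This is trivial if $d<\varepsilon$, and otherwise follows from (5) and corollary 3.4. We thus have [12, corollary 4.6] and its special case [12, corollary 4.10]. In the same way, the index in corollary 3.3.2) yields [12, corollary 4.8].

**Remark 3.6** The integral in (4) can be avoided at the cost of a larger constant, by a discrete version of an argument of Nash [16]. Extend $(c_j)$ by zero to $\mathbb Z$, and put $Q_n:=\sum_jc_j^2$ and $E_n:=\sum_j(c_j-c_{j-1})^2$. The $c_j$ are non-negative with sum 1, so by the Cauchy-Schwarz inequality
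$$Q_n^2\le\max_jc_j^2\le\tfrac12\sum_j|c_j^2-c_{j-1}^2|\le\sqrt{E_nQ_n}.$$
Hence $E_n\ge Q_n^3$. Together with the identity $Q_{n+1}=Q_n-\lambda_n(1-\lambda_n)E_n$, this gives $Q_{n+1}^{-2}\ge Q_n^{-2}+2\lambda_n(1-\lambda_n)$. Therefore
$$P_n\le2Q_n\le\frac2{\sqrt{1+2\tau_n}}.$$
This still proves corollary 3.2: its hypotheses force $K\ge2$, so (5) gives $P_n\le1/M$.

**Remark 3.7** The linear structure of the space was used only through the inequality
$$\rho(y,x_{n+1})\le(1-\lambda_n)\rho(y,x_n)+\lambda_n\rho(y,f(x_n))\qquad(y\in C),$$
where $\rho$ is the distance. So the results of this section hold for a nonexpansive selfmapping of any metric space $(C,\rho)$ and any sequence $(x_n)$ with this property.

## 4 Evaluation of the proof

The proof of theorem 3.1 consists of the estimate (1), an induction with two one-line steps, and the scalar computation (3),(4). We compare it with the two approaches of section 2.

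**Comparison with 1):** The proof in [12] quotes an inequality derived from that of Goebel and Kirk, and an exponential estimate for the products $\prod(1-\lambda_k)^{-1}$. It uses the monotonicity of $\|x_n-f(x_n)\|$ and a second iteration starting from $x^*$. A pigeonhole argument locates a long block on which the displacement is almost constant, and a contradiction is derived on that block. The bounded case also needs the existence of approximate fixed points.

None of these steps occurs here, and the resulting bound is better. For scalars in a fixed compact subinterval of $(0,1)$, the number of iterations is quadratic rather than exponential in $1/\varepsilon$. It also does not depend on $\|x-f(x)\|$.

**Comparison with 2):** The proof in [7] expands the iterates as convex combinations and defines majorants by a recursion with double sums. It identifies them with the probabilities of a pursuit process and applies the ballot formula for random walks. It then estimates the result using an extremal argument, an identity for Catalan numbers, a Hoeffding-type inequality, and hypergeometric and Bessel functions.

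The quantity estimated there equals our $P_n$ (see [7, proposition 5] and [15, formula (24)]). The Claim replaces the whole passage from the iteration to $P_n$, and (4) replaces its estimation. The results of [7] require a bounded set or a fixed point, so they do not contain Kohlenbach's theorem. Here the general case costs only the estimate (1) and the term $\gamma(k-j)$ in (2).

We have not found theorem 3.1 for $\gamma>0$, or the comparison with an alternating form, in the literature. The recent work [5] is known to us only through its citation in [14], and we make no comparison with it.

## References

[1] Baillon, J.-B., Bruck, R.E., Optimal rates of asymptotic regularity for averaged nonexpansive mappings. In: Tan, K.K. (ed.), Fixed Point Theory and Applications, World Scientific, pp. 27-66 (1992).

[2] Baillon, J.-B., Bruck, R.E., The rate of asymptotic regularity is $O(1/\sqrt n)$. Lecture Notes in Pure and Appl. Math. **178**, Dekker, pp. 51-81 (1996).

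[3] Borwein, J., Reich, S., Shafrir, I., Krasnoselski-Mann iterations in normed spaces. Canad. Math. Bull. **35**, pp. 21-28 (1992).

[4] Bravo, M., Cominetti, R., Sharp convergence rates for averaged nonexpansive maps. arXiv:1606.05300.

[5] Bravo, M., Cominetti, R., Krasnosel'skii-Mann iterations beyond asymptotics: a combinatorial analysis. Cited in [14].

[6] Bruck, R.E., A simple proof that the rate of asymptotic regularity of $(I+T)/2$ is $O(1/\sqrt n)$. In: Recent advances on metric fixed point theory, Univ. Sevilla, pp. 11-18 (1996).

[7] Cominetti, R., Soto, J.A., Vaisman, J., On the rate of convergence of Krasnosel'skiĭ-Mann iterations and their connection with sums of Bernoullis. Israel J. Math. **199**, pp. 757-772 (2014). Numbering as in arXiv:1206.4195.

[8] Foglia, K.R., Colao, V., On the rate of asymptotic regularity of iterative methods for nonexpansive mappings in CAT(0) spaces and hyperbolic optimization. arXiv:2510.25363.

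[9] Goebel, K., Kirk, W.A., Iteration processes for nonexpansive mappings. Contemporary Mathematics **21**, AMS, pp. 115-123 (1983).

[10] Ishikawa, S., Fixed points and iteration of a nonexpansive mapping in a Banach space. Proc. Amer. Math. Soc. **59**, pp. 65-71 (1976).

[11] Kanter, M., Probability inequalities for convex sets and multidimensional concentration functions. J. Multivariate Anal. **6**, pp. 222-236 (1976).

[12] Kohlenbach, U., Effective uniform bounds on the Krasnoselski-Mann iteration. BRICS Report RS-00-9 (2000). See also: A quantitative version of a theorem due to Borwein-Reich-Shafrir. Numer. Funct. Anal. Optim. **22**, pp. 641-656 (2001).

[13] Kohlenbach, U., Leuştean, L., Mann iterates of directionally nonexpansive mappings in hyperbolic spaces. Abstr. Appl. Anal. **2003**, pp. 449-477 (2003).

[14] Lee, J., Woo, S., Ryu, E.K., M-duality in fixed-point problems for general normed spaces. arXiv:2609.08151.

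[15] Mattner, L., Roos, B., A shorter proof of Kanter's Bessel function concentration bound. arXiv:math/0603522.

[16] Nash, J., Continuity of solutions of parabolic and elliptic equations. Amer. J. Math. **80**, pp. 931-954 (1958).
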